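\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bL}{\mathbb L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\gc}{\gamma^{\mathrm c}}
\newcommand{\rh}{\rho_{\mathrm h}}
\newcommand{\ra}{\rho_{\mathrm a}}
\newcommand{\lh}{\lambda_{\mathrm h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}
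\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}
\title{The Critical Feedback Strength in Mean-Field Portfolio Liquidation\\ with Semimartingale Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Horst and Xia solved a mean-field liquidation problem with semimartingale strategies and self-exciting order flow for constant coefficients, an exponential Hawkes kernel and, if the investor is risk averse, sufficiently weak excitation. We remove the smallness condition and allow for bounded random resilience and risk aversion and for any nonnegative $C^2$ kernel. The impact factors remain constant and the resilience is bounded away from zero. We identify a critical feedback strength above which the value is $-\infty$. Below it, the value is given by a scalar Riccati BSDE and a deterministic integral equation. For regular It\^o coefficients the optimal strategy then exists, is unique and has no jumps inside the trading period. For stable, completely monotone kernels, power laws included, we compute the critical strength exactly when the coefficients are constant, and for two classes of random coefficients. Uncertainty about the resilience can make the problem ill posed even if it is well posed for each possible value of the resilience.
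\end{abstract}

\section{Introduction}

Let $W$ be a Brownian motion, let $\mathcal F_0$ be a $\sigma$-field independent of $W$, and let $\mathbb F$ be the augmented filtration generated by both. For a horizon $T\in(0,\infty)$ we study the problem of minimizing
\begin{equation}\label{cost}
J(Z)=\bE\left[\int_{[0,T]}\Big(Y_{t-}\,dZ_t+\frac{\gamma_2}{2}\,d[Z]_t+\sigma_t\,d[Z,W]_t\Big)+\int_0^T\lambda_tX_t^2\,dt\right]
\end{equation}
over c\`adl\`ag semimartingales $Z$, where
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX_t=-dZ_t,\\
&dY_t=(-\rho_tY_t+b_t)\,dt+\gamma_1\,dC_t+\gamma_2\,dZ_t+\sigma_t\,dW_t,\\
&C_t=\int_0^t\varphi(t-s)\big(\bE[Z_s]+C_s\big)\,ds,\\
&Z_{0-}=0;\quad X_{0-}=x_0;\quad Y_{0-}=y_0;\quad X_T=0.
\end{aligned}\right.
\end{equation}
Here $X$ is the inventory of a large investor and $Y$ is the deviation of the transaction price from a martingale benchmark. The deviation decays at the rate $\rho$, and open positions are penalized at the rate $\lambda$. The function $C$ is the expected net volume of the child orders that the investor triggers when market orders follow Hawkes processes with kernel $\varphi$. We call their impact factor $\gamma_1$ the \emph{feedback strength}.

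The problem is due to Fu, Horst and Xia \cite{FHX}, who take $\rho$ and $\lambda$ constant and $\varphi(t)=\alpha e^{-\beta t}$ with $\beta>\alpha$. They assume that
\begin{equation}\label{a}
a:=\gamma_2\rho+\lambda-\gamma_1\alpha
\end{equation}
is positive and, unless $\lambda=0$, that $\alpha$ is small enough. Their main result \cite[Theorem 2.3]{FHX} expresses the value function through a system of Riccati equations and shows that block trades occur only at the two ends of the trading period. They list random coefficients as an open problem. In this paper we determine how strong the feedback may be, and we solve the problem up to that limit for random $\rho,\lambda$ and general kernels.

\subsection{Portfolio liquidation models}

Without feedback, \eqref{cost}--\eqref{state} is a model of transient impact in the tradition of Obizhaeva and Wang \cite{OW}. Graewe and Horst \cite{GH} treat random resilience and risk aversion in the presence of instantaneous impact, and Horst and Kivman \cite{HK} obtain semimartingale strategies when that impact vanishes. Ackermann et al.~\cite{AKU1,AKU2} allow the depth of the order book to be random as well, and Cheng et al.~\cite{CFX} add regime switching on an infinite horizon. None of these models contains child orders. From \cite{AKU2} we borrow the idea of working with the continuous ``hidden deviation'' $Y+\gamma_2X$ and of extending the cost to progressively measurable positions.

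Alfonsi and Blanc \cite{AB} solve an execution problem in which the orders of the other traders follow an exogenous Hawkes process. Feedback from the investor to the Hawkes process is studied in \cite{FHXgames} for absolutely continuous strategies and in \cite{FHX} for semimartingale strategies, in both cases with an exponential kernel. General decay kernels for the price impact are treated by Gatheral et al.~\cite{GSS} and by Abi Jaber and Neuman \cite{AN} by means of integral equations. In that literature, positivity of a Fourier transform is the usual way to exclude price manipulation in the sense of Huberman and Stanzl \cite{HS}.

\subsection{Contributions to control problems}

With random coefficients, a mean-field linear-quadratic problem no longer splits into one problem for the mean and one for the fluctuations. Xiong and Xu \cite{XX} overcome this for nonnegative weights by introducing deterministic Lagrange multipliers. Wei and Yong \cite{WY} develop an operator Riccati theory under positivity conditions. Our reduction to a deterministic equation is close in spirit to \cite{XX}. However, our running cost is indefinite, and the main issue is to decide when the cost functional is convex. We obtain three results in this direction, all for stable, completely monotone kernels.

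First, for constant coefficients and $\alpha:=\varphi(0)$, the critical feedback strength is $(\gamma_2\rho+\lambda)/\alpha$ on every horizon. Thus $a>0$ suffices, while $a<0$ leads to the value $-\infty$. In particular, the Riccati system of \cite{FHX} has a global solution without any smallness condition.

Second, for random coefficients we give explicit upper and lower bounds. They coincide if $\lambda$ is proportional to $\rho$ and the resilience is not too dispersed. The critical strength is then determined by the \emph{harmonic} mean of the resilience.

Third, for a risk-neutral investor and a resilience that is random but constant in time, we compute the long-horizon limit of the critical strength for arbitrary dispersion. It involves a second restriction, which depends on the branching ratio of the Hawkes process and is absent for constant coefficients.

The link between frequency inequalities, convexity and Riccati equations is classical for time-invariant systems; see Willems \cite{Wi}. Our system is not time invariant. The key step is a moment inequality that bounds its cost from below by that of a time-invariant deterministic system with one additional control. The resulting frequency condition applies to stable kernels that need not be completely monotone.

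Section \ref{sec-main} states the results. Section \ref{sec-well} analyzes the convexity of the cost, and Section \ref{sec-ver} contains the verification argument. Section \ref{sec-ex} gives examples and Section \ref{sec-con} concludes.

\medskip
\textbf{Notation.} We write $\bL$ for the Hilbert space of progressively measurable processes with inner product $\ip{u}{u'}=\bE\int_0^Tu_tu'_t\,dt$. It contains $L^2(0,T)$, and $\bE u$ denotes the function $t\mapsto\bE[u_t]$. Bounded processes act on $\bL$ by multiplication, and a star denotes the adjoint. By $\cI$ we denote the space of It\^o processes with initial value in $L^2(\mathcal F_0)$ and with drift and volatility in $\bL$. Its deterministic elements form the Sobolev space $H^1(0,T)$. Functions on $[0,\infty)$ are extended by zero, $f*g$ is their convolution, and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. We put $1/0=\infty$ and $1/\infty=0$.

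\section{Model and main results}\label{sec-main}

\subsection{The optimization problem}

The following \textbf{standing assumption} is in force throughout.
\begin{enumerate}
\item The impact factors $\gamma_1\ge0$ and $\gamma_2>0$ are constants. The processes $\rho$ and $\lambda$ are nonnegative, bounded and progressively measurable, and $\rho$ is bounded away from zero.
\item The kernel $\varphi\in C^2([0,\infty))$ is nonnegative. We put $\alpha:=\varphi(0)$.
\item The data satisfy $x_0,y_0\in L^2(\mathcal F_0)$ and $b,\sigma\in\bL$.
\end{enumerate}
The set $\mathscr A$ of admissible strategies consists of all c\`adl\`ag semimartingales $Z$ with
\[
Z_{0-}=0,\qquad Z_T=x_0,\qquad \bE\Big[[Z]_T+\sup_{t\le T}Z_t^2\Big]<\infty .
\]
The jump at time $0$ contributes to the integrals in \eqref{cost}. The value is $V:=\inf_{Z\in\mathscr A}J(Z)$.

Let $r$ be the resolvent of $\varphi$, that is, the continuous solution of $r=\varphi+\varphi*r$. From $\dot r=\dot\varphi+\alpha r+\dot\varphi*r$ we see that $r\in C^2$, and $r(0)=\alpha$. The child order flow is $C=r*\bE Z$, and so
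\begin{equation}\label{R}
\dot C=R\,\bE Z,\qquad\text{where}\quad Rz:=\alpha z+\dot r*z .
\end{equation}

Some statements require one of the following additional conditions.
\begin{itemize}
\item[(R)] \emph{Regularity.} The processes $\rho,\lambda$ are It\^o processes with bounded drift and volatility, and $b\in\cI$.
\item[(S)] \emph{Stability.} The branching ratio $n:=\int_0^\infty\varphi(t)\,dt$ is less than one, and $\dot\varphi\in L^1(0,\infty)$.
\item[(CM)] \emph{Complete monotonicity.} Condition (S) holds and $\varphi(t)=\int e^{-\beta t}\,\nu(d\beta)$ for a nonzero finite measure $\nu$ on $(0,\infty)$.
\end{itemize}
Under (S), both $r$ and $\dot r$ are integrable and $\hat r=\hat\varphi/(1-\hat\varphi)$.

\begin{remark}
In \cite{FHX} the problem is also started at a time $t>0$ from a state $(X_{t-},Y_{t-},C_{t-})$. This case is covered by shifting time and the filtration by $t$ and taking
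$b_s=\gamma_1e^{-(\beta-\alpha)s}\big(\alpha(\bE[x_0]-\bE[X_{t-}])-(\beta-\alpha)C_{t-}\big)$,
where $x_0$ is the original position. This drift is the impact of the child orders inherited from the past.
\end{remark}

\subsection{The value function}

Put $\tilde a_t:=\gamma_2\rho_t+\lambda_t$. By Lemma \ref{lem-ric} below, the scalar Riccati BSDE
\begin{equation}\label{G}
-dG_t=\Big(\frac{\rho_t^2(1+\gamma_2G_t)^2}{2\tilde a_t}-2\rho_tG_t\Big)dt-\zeta_t\,dW_t,\qquad G_T=0,
\end{equation}
has a unique solution with $0\le G\le1/\gamma_2$ and $\zeta\in\bL$. It involves neither $\gamma_1$ nor $\varphi$. We put $\theta:=\rho(1+\gamma_2G)/(2\tilde a)$. For a bounded progressively measurable process $\varrho$ let
\[
(\cT_\varrho u)_t:=\int_0^te^{-\int_s^t\varrho}\,u_s\,ds,\qquad\text{so that}\qquad
(\cT_\varrho^*u)_t=\bE\Big[\int_t^Te^{-\int_t^s\varrho}\,u_s\,ds\,\Big|\,\mathcal F_t\Big].
\]
We define bounded operators on $\bL$ by
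\[
\cT:=\cT_\rho,\qquad \Gamma:=I-\rho\cT,\qquad \cU:=I+\gamma_2\,\theta\,\cT_{\rho(1-\gamma_2\theta)}\,\rho,\qquad \cS:=\cU\,\tilde a^{-1}\,\cU^*.
\]
The feedback enters through the operator $\cV:L^2(0,T;\mathbb R^2)\to\bL$ and the operators $\sP,\cK$ on $L^2(0,T;\mathbb R^2)$ given by
\[
\cV(v_1,v_2):=R^*v_1+\Gamma v_2,\qquad \sP(v_1,v_2):=(v_2,v_1),\qquad \cK:=\cV^*\cS\cV .
\]
Note that $\cV^*X=(R\,\bE X,\ \bE\,\Gamma^*X)$. The operator $\cK$ acts on deterministic functions and depends neither on $\gamma_1$ nor on the data. We shall see that $\cK\sP$ has real spectrum. The \emph{critical feedback strength} $\gc\in(0,\infty]$ is defined by
\begin{equation}\label{gc}
\frac{2}{\gc}:=\max\big(\spec(\cK\sP)\cup\{0\}\big).
\end{equation}
Finally, let $H^0$ solve $dH^0_t=-\rho_tH^0_t\,dt+\sigma_t\,dW_t$ with $H_0^0=y_0+\gamma_2x_0$. The data enter through
\[
J_0:=\bE\Big[x_0y_0+\frac{\gamma_2}{2}x_0^2\Big],\qquad \ell:=\Gamma\big(b+\gamma_1\bE[x_0]\,r\big)-\rho H^0,\qquad v^0:=-\frac12\cV^*\cS\ell .
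\]

\subsection{The main results}

\begin{theorem}\label{thm-main}
Under the standing assumption the following holds.
\begin{itemize}
\item[i)] If $\gamma_1>\gc$, then $V=-\infty$ for all data.
\item[ii)] If $\gamma_1<\gc$, then the deterministic equation
\begin{equation}\label{fred}
v-\frac{\gamma_1}{2}\cK\sP v=v^0
\end{equation}
has a unique solution $v\in L^2(0,T;\mathbb R^2)$, and
\begin{equation}\label{value}
V=J_0-\frac14\ip{\ell}{\cS\ell}-\frac{\gamma_1}{2}\ip{v^0}{\sP v}.
\end{equation}
\item[iii)] If $\gamma_1<\gc$ and {\rm(R)} holds, then
\begin{equation}\label{opt}
\widetilde X:=\frac12\cS\big(\gamma_1\cV\sP v-\ell\big)
\end{equation}
has a version in $\cI$. The unique optimal strategy is $\widetilde Z=x_0-\widetilde X$ on $[0,T)$ and $\widetilde Z_T=x_0$. Its only jumps are $\Delta\widetilde Z_0=x_0-\widetilde X_0$ and $\Delta\widetilde Z_T=\widetilde X_{T-}$.
\end{itemize}
\end{theorem}

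The second theorem locates $\gc$. It uses the extreme harmonic and arithmetic means
\[
\rh:=\essinf_{t\le T}\frac1{\bE[1/\rho_t]},\qquad \ra:=\esssup_{t\le T}\bE[\rho_t],\qquad \lh:=\essinf_{t\le T}\frac1{\bE[1/\lambda_t]},\qquad \delta:=\ra-\rh\ge0 .
\]
Under (S) we define, for $\omega\neq0$, the even function
\[
\Phi(\omega):=\gamma_2\rh+\lh\Big(1+\frac{\rh\ra}{\omega^2}\Big)+\gamma_1\re\big[(\rh-i\omega)\hat r(\omega)\big]-\frac{\delta\gamma_1^2}{4\gamma_2}|\hat r(\omega)|^2 .
\]
We call $\rho$ \emph{static} if $\rho_t=\rho_0$ for all $t$, where $\rho_0$ is $\mathcal F_0$-measurable.

\begin{theorem}\label{thm-crit}
Under the standing assumption the following holds.
\begin{itemize}
\item[i)] With $h_t:=\bE[1/\tilde a_t]$ we have $\gc\le\essinf_{t\le T}1/(\alpha h_t)$.
\item[ii)] Assume {\rm(S)}. If $\Phi\ge0$, then $\gamma_1\le\gc$. Conversely, suppose that {\rm(a)} $\rho$ and $\lambda$ are deterministic constants, or {\rm(b)} $\lambda=0$ and $\rho$ is static. If $\Phi$ takes a negative value, then $\gamma_1>\gc$ for all large $T$.
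\item[iii)] Assume {\rm(CM)}. Then
\[
\gc\ge\min\Big\{\frac{\gamma_2\rh+\lh}{\alpha},\ \gamma^\sharp\Big\},\qquad\text{where}\quad \gamma^\sharp:=\frac{1-n}{n}\cdot\frac{2\gamma_2}{\sqrt{\ra/\rh}-1}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor-exact}
Assume {\rm(CM)}.
\begin{itemize}
\item[i)] If $\rho$ and $\lambda$ are deterministic constants, then $\gc=(\gamma_2\rho+\lambda)/\alpha$ for every $T$. If moreover $b\in\cI$, then $V$ is finite if and only if $a\ge0$, and for $a>0$ the unique optimal strategy is given by \eqref{opt}.
\item[ii)] If $\lambda=c\rho$ for a constant $c\ge0$ and $(\gamma_2+c)\rh/\alpha\le\gamma^\sharp$, then $\gc=(\gamma_2+c)\rh/\alpha$.
\item[iii)] If $\lambda=0$ and $\rho$ is static, then $\gc$ is nonincreasing in $T$ and tends to $\min\{\gamma_2\rh/\alpha,\ \gamma^\sharp\}$ as $T\to\infty$.
\end{itemize}
\end{corollary}

We finally return to the setting of \cite{FHX}. Let $\rho,\lambda$ be constants, $\varphi(t)=\alpha e^{-\beta t}$ and $\kappa:=\beta-\alpha>0$. Consider the equation
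\begin{equation}\label{Pi}
\dot\Pi=-\Pi\mathcal M-\mathcal M^\top\Pi+\frac1a(\Pi\mathcal N+\mathcal L)(\Pi\mathcal N+\mathcal L)^\top,\qquad\Pi_T=0,
\end{equation}
for a symmetric $2\times2$ matrix $\Pi$, where
\[
\mathcal M=\begin{pmatrix}-\rho&-\gamma_1\kappa\\0&-\kappa\end{pmatrix},\qquad
\mathcal N=\begin{pmatrix}\gamma_2\rho-\gamma_1\alpha\\-\alpha\end{pmatrix},\qquad
\mathcal L=-\frac12\begin{pmatrix}\rho\\\gamma_1\kappa\end{pmatrix}.
\]
The substitution $B_{11}=\frac{\gamma_2}2+\gamma_2^2\Pi_{11}$, $B_{13}=\gamma_2\Pi_{12}$, $B_{33}=\Pi_{22}$ turns \eqref{Pi} into the system \cite[(2.15)]{FHX}. To check this, note that with $L=\Pi\mathcal N+\mathcal L$ the two squared brackets in that system are $-2\gamma_2(a+\gamma_2L_1)$ and $-2\gamma_2L_2$.

\begin{corollary}\label{cor-ric}
In this setting, \eqref{Pi} has a unique solution on $[0,T]$ whenever $a>0$.
\end{corollary}

The smallness of $\alpha$ is used in \cite{FHX} only to solve this system. It can therefore be deleted from Theorems 2.3 and 3.1 of that paper.

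\section{Wellposedness of the control problem}\label{sec-well}

\subsection{The cost functional}

We first write the cost as a quadratic functional of the position. For $X\in\bL$ let
\[
Q_0(X):=\ip{\tilde aX}{X}-\gamma_2\ip{\rho X}{\cT(\rho X)},\qquad Q(X):=Q_0(X)-\gamma_1\ip{X}{\Gamma R\,\bE X},
\]
and $\mathcal J(X):=J_0+\ip\ell X+Q(X)$.

\begin{proposition}\label{prop-cost}
For $Z\in\mathscr A$ we have $J(Z)=\mathcal J(x_0-Z)$. Moreover, $V=\inf_{X\in\bL}\mathcal J(X)$.
\end{proposition}

\begin{proof}
Put $f:=b+\gamma_1\dot C$. The process $H:=Y+\gamma_2X$ is continuous and satisfies
\[
dH_t=(-\rho_tH_t+\gamma_2\rho_tX_t+f_t)\,dt+\sigma_t\,dW_t,\qquad H_0=y_0+\gamma_2x_0 .
\]
We have $Y_-\,dZ=-H\,dX+\gamma_2X_-\,dX$ and $\sigma\,d[Z,W]=-d[X,H]$. Since $X_T=0$, integration by parts shows that the first integral in \eqref{cost} equals
\[
H_0x_0-\frac{\gamma_2}{2}x_0^2+\int_0^TX_t\,dH_t .
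\]
The integral $\int X\sigma\,dW$ is a martingale by the Burkholder--Davis--Gundy inequality. Hence
\begin{equation}\label{running}
J(Z)=J_0+\bE\int_0^T\big(\tilde a_tX_t^2-\rho_tX_tH_t+X_tf_t\big)\,dt .
\end{equation}
Now $H=H^0+\cT(\gamma_2\rho X+f)$. By \eqref{R} and $R1=r$ we also have $f=b+\gamma_1\bE[x_0]r-\gamma_1R\,\bE X$. Substituting both expressions gives the first claim.

Every bounded, adapted, right-continuous step process on $[0,T)$ is the position of an admissible strategy. Such processes are dense in $\bL$ and $\mathcal J$ is continuous. This gives the second claim.
\end{proof}

The next lemma completes the square in the problem without feedback; compare \cite{AKU2}.

\begin{lemma}\label{lem-ric}
Equation \eqref{G} has a unique solution with $0\le G\le1/\gamma_2$ and $\zeta\in\bL$. The operator $\cU$ has a bounded inverse, and
\[
Q_0(X)=\|\tilde a^{1/2}\cU^{-1}X\|^2=\ip{X}{\cS^{-1}X}.
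\]
In particular, $Q_0$ is coercive.
\end{lemma}

\begin{proof}
Replace $G$ in the driver by $(G\vee0)\wedge\gamma_2^{-1}$. The driver becomes Lipschitz, so the modified BSDE has a unique solution. The driver is nonnegative at $G=0$ and equals $-2\rho\lambda/(\gamma_2\tilde a)\le0$ at $G=1/\gamma_2$. The comparison theorem for Lipschitz BSDEs \cite{EPQ} gives $0\le G\le1/\gamma_2$, which proves the first claim.

For $X\in\bL$ put $H:=\gamma_2\cT(\rho X)$. The driver of \eqref{G} is $2\tilde a\theta^2-2\rho G$, so
\[
d\big(\tfrac12GH^2\big)=\big(-\tilde a\theta^2H^2+\gamma_2\rho GHX\big)\,dt+\tfrac12H^2\zeta\,dW .
\]
Since $\bE[\sup_tH_t^2]<\infty$, this identity shows that the local martingale is dominated by an integrable random variable. As $H_0=G_T=0$, the integral of the drift has mean zero. Subtracting it from $Q_0(X)=\bE\int_0^T(\tilde aX^2-\rho XH)\,dt$ yields
\[
Q_0(X)=\bE\int_0^T\tilde a_t(X_t-\theta_tH_t)^2\,dt .
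\]
If $u=X-\theta H$, then $\dot H=-\rho(1-\gamma_2\theta)H+\gamma_2\rho u$ and so $X=\cU u$. The same computation read backwards shows that $X=\cU u$ implies $u=X-\theta H$. Hence $X\mapsto X-\theta H$ is the inverse of $\cU$.
\end{proof}

\begin{proposition}\label{prop-gc}
The spectrum of $\cK\sP$ is real. We have $Q\ge(1-\gamma_1/\gc)Q_0$, and $Q\ge0$ if and only if $\gamma_1\le\gc$. Moreover, $\gc$ is nonincreasing in $T$.
\end{proposition}

\begin{proof}
By the formula for $\cV^*$,
\begin{equation}\label{QV}
Q(X)=\ip{X}{\cS^{-1}X}-\frac{\gamma_1}{2}\ip{\cV^*X}{\sP\cV^*X}.
\end{equation}
Put $\cB:=\tilde a^{-1/2}\cU^*\cV$ and write $X=\cU\tilde a^{-1/2}u$. Then
\[
Q_0(X)=\|u\|^2,\qquad Q(X)=\|u\|^2-\frac{\gamma_1}2\ip{u}{\cB\sP\cB^*u}.
\]
The self-adjoint operator $\cB\sP\cB^*$ has the same nonzero spectrum as $\cB^*\cB\sP=\cK\sP$. In view of \eqref{gc}, this proves all claims but the last. The last one holds because $Q(X)$ does not change when $X$ is extended by zero to a longer horizon.
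\end{proof}

\subsection{The critical feedback strength}

Replacing $(\gamma_1,\gamma_2,\lambda)$ by $(\gamma_1/\gamma_2,1,\lambda/\gamma_2)$ divides both $Q$ and $\Phi$ by $\gamma_2$. \emph{In this subsection we therefore assume that $\gamma_2=1$.} We begin with the algebraic fact behind the definition of $\Phi$.

\begin{lemma}\label{lem-alg}
Assume {\rm(S)}, fix $\omega\ne0$, and put $s:=\rh+i\omega$ and $w:=\gamma_1\hat r(\omega)$. The form
\[
q_\omega(y,\mu,m):=\rh|y|^2+\delta|\mu|^2-\re(\bar ywm)+\frac{\lh}{\omega^2}|m|^2
\]
is nonnegative on $N_\omega:=\{(y,\mu,m)\in\mathbb C^3: sy+\delta\mu=(1+w)m\}$ if and only if $\Phi(\omega)\ge0$. If $\delta=0$, then $q_\omega=\Phi(\omega)|m/s|^2$ on $N_\omega$.
\end{lemma}

\begin{proof}
Put $u:=m/s$, $d:=y-wu$ and $\Lambda:=\lh|s|^2/\omega^2$. The constraint becomes $\delta\mu=s(u-d)$. Since $\rh|y|^2-\re(\bar ywm)=\re(\bar ysd)$, we obtain
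\[
q_\omega=\Lambda|u|^2+\rh|d|^2+\re(s\bar w\bar ud)+\delta|\mu|^2 .
\]
If $\delta=0$, then $d=u$ and $q_\omega=\Phi(\omega)|u|^2$. If $\delta>0$, then $(u,d)$ ranges over $\mathbb C^2$ and $\delta|\mu|^2=M|u-d|^2$ with $M:=|s|^2/\delta$. The resulting Hermitian form in $(u,d)$ has positive diagonal entries, and its determinant is
\[
(\Lambda+M)(\rh+M)-\Big|\frac{s\bar w}{2}-M\Big|^2
=\Lambda\rh+M\Big(\Lambda+\rh+\re(\bar sw)-\frac\delta4|w|^2\Big)=M\Phi(\omega).\qedhere
\]
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm-crit}.}

\textbf{Step 1: the upper bound.} Suppose that $E:=\{t:\gamma_1\alpha h_t>1\}$ has positive measure. Put $X^j_t:=\mathbf 1_E(t)\cos(jt)/\tilde a_t$, so that $\bE[X^j_t]=\mathbf 1_E(t)h_t\cos(jt)$. By the Riemann--Lebesgue lemma, applied path by path, and bounded convergence, the processes $\cT(\rho X^j)$, $\cT(\bE X^j)$ and $\dot r*\bE X^j$ tend to zero in $\bL$. Thus
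\[
Q(X^j)=\ip{\tilde aX^j}{X^j}-\gamma_1\alpha\|\bE X^j\|^2+o(1)\longrightarrow\frac12\int_Eh_t(1-\gamma_1\alpha h_t)\,dt<0 .
\]
By Proposition \ref{prop-gc} we have $\gamma_1>\gc$. This proves i).

\medskip
\textbf{Step 2: an energy identity.} Assume (S) and let $X\in\bL$. On $(T,\infty)$ put $X=0$, $\rho=\rh$ and $\lambda=\lh$. On $(0,\infty)$ define
\[
z:=-\bE X,\qquad f:=\gamma_1Rz,\qquad H:=\cT(\rho X+f),\qquad Y:=H-X .
\]
Then $\dot H=-\rho Y+f$ and $H_0=0$. Since $\dot r$ is integrable and $\rho$ is bounded away from zero, Young's inequality shows that $f$, $H$ and $\dot H$ are square integrable on $\Omega\times(0,\infty)$. In particular, $\bE\int_0^\infty H\dot H\,dt=0$. We subtract this from $Q(X)=\bE\int_0^\infty(\tilde aX^2-\rho XH+Xf)\,dt$ and get
\begin{equation}\label{energy}
Q(X)=\bE\int_0^\infty\big(\rho_tY_t^2-Y_tf_t+\lambda_tX_t^2\big)\,dt .
\end{equation}

\textbf{Step 3: a time-invariant lower bound.} Put $y:=\bE Y$ and $e:=\bE[\rho Y]-\rh y$. For almost every $t$ we have $\bE[\rho_t]\le\ra$ and $\bE[1/\rho_t]\le1/\rh$. For $\mu\in\mathbb R$, expanding
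\[
0\le\bE\Big[\rho_t\Big(Y_t-\mu-\frac{\rh(y_t-\mu)}{\rho_t}\Big)^2\Big]
\]
therefore gives
\[
\bE[\rho_tY_t^2]\ge2\mu(e_t+\rh y_t)+\rh(y_t-\mu)^2-\ra\mu^2=\rh y_t^2+2\mu e_t-\delta\mu^2 .
\]
If $\delta>0$, we choose $\mu_t:=e_t/\delta$. If $\delta=0$, the inequality forces $e_t=0$ and we choose $\mu_t:=0$. In both cases $\mu\in L^2(0,\infty)$ and
\begin{equation}\label{moment}
\bE[\rho Y]=\rh y+\delta\mu,\qquad \bE[\rho Y^2]\ge\rh y^2+\delta\mu^2 .
\end{equation}
By the Cauchy--Schwarz inequality we also have $\bE[\lambda X^2]\ge\lh z^2$.

The function $y-z=\bE H$ vanishes at $0$ and has the derivative $-\rh y-\delta\mu+f$. Moreover, $\hat f=i\omega\gamma_1\hat r\hat z$. Taking Fourier transforms shows that $(\hat y,\hat\mu,i\omega\hat z)\in N_\omega$ for almost every $\omega$. By \eqref{energy}, \eqref{moment} and Plancherel's theorem,
\begin{equation}\label{planch}
Q(X)\ge\frac1{2\pi}\int_{\mathbb R}q_\omega\big(\hat y(\omega),\hat\mu(\omega),i\omega\hat z(\omega)\big)\,d\omega .
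\end{equation}
If $\Phi\ge0$, then $Q\ge0$ by Lemma \ref{lem-alg}, and so $\gamma_1\le\gc$.

\medskip
\textbf{Step 4: the converse.} Assume (a) or (b), and let $\Phi(\omega)<0$ for some $\omega>0$. By Lemma \ref{lem-alg} there is a triple $(y,\mu,m)\in N_\omega$ with $q_\omega(y,\mu,m)<0$. After multiplying it by a complex number of modulus one, we may assume that $m$ is real. With $w=\gamma_1\hat r(\omega)$, define the bounded $\mathcal F_0$-measurable random variables
\[
\eta:=\mu+\frac{\rh(y-\mu)}{\rho_0},\qquad \xi:=(\rho_0+i\omega)\eta-wm .
\]
Since now $\bE[\rho_0]=\ra$ and $\bE[1/\rho_0]=1/\rh$, we have
\[
\bE[\eta]=y,\qquad\bE[\rho_0\eta]=\rh y+\delta\mu,\qquad\bE[\rho_0|\eta|^2]=\rh|y|^2+\delta|\mu|^2,\qquad\bE[\xi]=m .
\]
Let all data be zero, let $T$ be a multiple of $2\pi/\omega$, and let $Z$ be given by $Z_0=0$ and $\dot Z_t=\re(\xi e^{i\omega t})$. Then $Z$ is admissible and
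\[
Q(-Z)=J(Z)=\bE\int_0^T\big(Y_t\dot Z_t+\lambda Z_t^2\big)\,dt,\qquad \dot Y=-\rho_0Y+\dot Z+\gamma_1r*\bE\dot Z .
\]
As $r$ is integrable, $\gamma_1(r*\bE\dot Z)_t-\re(wme^{i\omega t})\to0$ as $t\to\infty$. Hence $Y_t-\re(\eta e^{i\omega t})\to0$ uniformly on $\Omega$. In case (a), $\xi=m$ and $Z_t=m\sin(\omega t)/\omega$. In case (b), the risk term is absent. In both cases, as $T\to\infty$,
\[
\frac1TQ(-Z)\longrightarrow\frac12\re\bE[\bar\eta\xi]+\frac{\lh m^2}{2\omega^2}=\frac12q_\omega(y,\mu,m)<0 .
\]
Together with Proposition \ref{prop-gc}, this completes the proof of ii).

\medskip
\textbf{Step 5: completely monotone kernels.} Assume (CM), fix $\omega>0$ and put
\[
I_j:=\int\frac{\beta^j}{\beta^2+\omega^2}\,\nu(d\beta)\quad(j=0,1),\qquad k:=\frac{1-n}{n}.
\]
Then $\hat\varphi(\omega)=\int(\beta+i\omega)^{-1}\nu(d\beta)=I_1-i\omega I_0\neq0$. Since $\int\nu(d\beta)=\alpha$ and $\int\beta^{-1}\nu(d\beta)=n$, the Cauchy--Schwarz inequality gives $|\hat\varphi|^2\le\alpha I_0$ and $|\hat\varphi|^2\le nI_1$. Writing $1/\hat r=1/\hat\varphi-1=:g_1+ig_2$, we conclude that
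\[
g_1=\frac{I_1}{|\hat\varphi|^2}-1\ge k,\qquad \alpha g_2=\frac{\alpha\omega I_0}{|\hat\varphi|^2}\ge\omega .
\]
If $\gamma_1\alpha\le\rh+\lh$, then $\gamma_1\omega g_2\le(\rh+\lh)g_2^2$, and therefore
\begin{equation}\label{cm}
\begin{split}
\frac{\Phi(\omega)}{|\hat r(\omega)|^2}&\ge(\rh+\lh)(g_1^2+g_2^2)+\gamma_1(\rh g_1-\omega g_2)-\frac{\delta\gamma_1^2}4\\
&\ge\rh k^2+\gamma_1\rh k-\frac{\delta\gamma_1^2}{4}=\frac14\big(\rh(\gamma_1+2k)^2-\ra\gamma_1^2\big).
\end{split}
\end{equation}
The right-hand side is nonnegative if and only if $\gamma_1\le\gamma^\sharp$. Now iii) follows from ii). \hfill$\Box$

\subsection{The Riccati equation for constant coefficients}

It is well known that uniform convexity rules out a blow-up of the Riccati equation; see Sun et al.~\cite{SLY}. We include the short argument.

\medskip
\noindent\textsc{Proof of Corollary \ref{cor-ric}.}
If $\alpha>0$, then $\gamma_1<\gc$ by Theorem \ref{thm-crit} iii). If $\alpha=0$, then $Q=Q_0$. In both cases $Q\ge\varepsilon\|\cdot\|^2$ for some $\varepsilon>0$. For $p\in\mathbb R^2$ and $X\in L^2(t,T)$ put
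\[
j(t,p,X):=\int_t^T\big(aX_s^2+2X_s\mathcal L^\top S_s\big)\,ds,\qquad\text{where}\quad\dot S=\mathcal MS+\mathcal NX,\quad S_t=p .
\]
For zero data we have $\dot C=-\kappa C-\alpha X$. Hence, if $p=0$, then $S=(H,C)^\top$, and \eqref{running} shows that $j(t,0,X)=Q(X\mathbf 1_{[t,T]})$. Consequently,
\[
j(t,p,X)\ge\varepsilon\|X\|^2-c\,|p|\,\|X\|
\]
for a constant $c$ that does not depend on $t\in[0,T]$.

Let $\Pi$ be the unique maximal solution of \eqref{Pi}. For $t$ in its domain, differentiating $S^\top\Pi S$ gives
\[
j(t,p,X)=p^\top\Pi_tp+\frac1a\int_t^T\big(aX_s+(\Pi_s\mathcal N+\mathcal L)^\top S_s\big)^2\,ds .
\]
The integral vanishes for a linear feedback control, so $p^\top\Pi_tp=\min_Xj(t,p,X)$. This number lies in $[-c^2|p|^2/(4\varepsilon),0]$. Thus $\Pi$ is bounded and extends to $[0,T]$. \hfill$\Box$

\section{The verification theorem}\label{sec-ver}

We first minimize $\mathcal J$ over $\bL$. It then remains to show that the minimizer is a semimartingale. This uses the upper bound on $\gc$ from Theorem \ref{thm-crit}.

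\begin{proposition}\label{prop-ver}
Let $\gamma_1<\gc$. Then \eqref{fred} has a unique solution. The process $\widetilde X$ in \eqref{opt} satisfies
\[
\mathcal J(X)=\mathcal J(\widetilde X)+Q(X-\widetilde X),\qquad X\in\bL,
\]
and $\mathcal J(\widetilde X)$ equals the right-hand side of \eqref{value}.
\end{proposition}

\begin{proof}
The operator $I-\frac{\gamma_1}2\cK\sP$ is invertible by \eqref{gc}. Applying $\cV^*$ to \eqref{opt} gives $\cV^*\widetilde X=\frac{\gamma_1}2\cK\sP v+v^0=v$. Hence
\begin{equation}\label{foc}
2\cS^{-1}\widetilde X-\gamma_1\cV\sP\cV^*\widetilde X+\ell=0 .
\end{equation}
By \eqref{QV}, this says that the gradient of $\mathcal J$ vanishes at $\widetilde X$, which is the asserted identity. Testing \eqref{foc} with $\widetilde X$ gives $\mathcal J(\widetilde X)=J_0+\frac12\ip{\ell}{\widetilde X}$. Inserting \eqref{opt} yields \eqref{value}.
\end{proof}

\begin{proposition}\label{prop-reg}
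If $\gamma_1<\gc$ and {\rm(R)} holds, then $\widetilde X$ has a version in $\cI$.
\end{proposition}

\begin{proof}
We use the following facts.
\begin{itemize}
\item The space $\cI$ is stable under $\bE$. By (R) and It\^o's formula, it is also stable under multiplication by $\rho$ and $1/\tilde a$, and $h$ is Lipschitz continuous.
\item The operators $\cT$ and $\cT^*$ map $\bL$ into $\cI$. For $\cT^*$ this holds because $U=\cT^*u$ solves the linear BSDE with driver $u-\rho U$ and terminal value zero. In particular, $\ell\in\cI$.
\item Since $r\in C^2$, the operators $R-\alpha I$ and $R^*-\alpha I$ map $L^2(0,T)$ into $H^1(0,T)$.
\end{itemize}
Write $u\equiv u'$ if $u-u'$ has a version in $\cI$, and put $\bar x:=\bE\widetilde X$. The components of $v=\cV^*\widetilde X$ satisfy
\[
v_1=R\bar x\equiv\alpha\bar x,\qquad v_2=\bar x-\bE\,\cT^*(\rho\widetilde X)\equiv\bar x .
\]
Thus $\cV\sP v=R^*v_2+\Gamma v_1\equiv2\alpha\bar x$. By Lemma \ref{lem-ric} we have $2\cS^{-1}=2\tilde a-\gamma_2\rho(\cT+\cT^*)\rho$. Hence \eqref{foc} gives $\tilde a\widetilde X\equiv\gamma_1\alpha\bar x$, that is,
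\begin{equation}\label{modI}
\widetilde X=U+\frac{\gamma_1\alpha}{\tilde a}\,\bar x\qquad\text{for some }U\in\cI .
\end{equation}
Taking expectations, we find $(1-\gamma_1\alpha h)\bar x=\bE U\in H^1(0,T)$. By Theorem \ref{thm-crit} i), the Lipschitz function $1-\gamma_1\alpha h$ is bounded below by $1-\gamma_1/\gc>0$. So $\bar x\in H^1(0,T)$, and the claim follows from \eqref{modI}.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{thm-main}.}
If $\gamma_1>\gc$, then $Q(X)<0$ for some $X\in\bL$. Thus $\mathcal J(cX)\to-\infty$ as $c\to\infty$, and i) follows from Proposition \ref{prop-cost}.

If $\gamma_1<\gc$, then $Q$ is coercive by Lemma \ref{lem-ric} and Proposition \ref{prop-gc}. By Proposition \ref{prop-ver}, $\widetilde X$ is the unique minimizer of $\mathcal J$. This gives ii).

Elements of $\cI$ are continuous and have a square integrable supremum and an integrable quadratic variation. By Proposition \ref{prop-reg}, the strategy $\widetilde Z$ in iii) is therefore admissible, and hence optimal. Any other optimal strategy agrees with it $dt\otimes d\mathbb P$-almost everywhere and at time $T$. By right-continuity the two are indistinguishable. \hfill$\Box$

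\medskip
\noindent\textsc{Proof of Corollary \ref{cor-exact}.}
In i) and ii), the upper and lower bounds of Theorem \ref{thm-crit} coincide.

In iii), these bounds give $\min\{\gamma_2\rh/\alpha,\gamma^\sharp\}\le\gc\le\gamma_2\rh/\alpha$. Since $\hat r(0)=1/k$, where $k=(1-n)/n$,
\[
\Phi(0+)=\frac{\rh(\gamma_1+2\gamma_2k)^2-\ra\gamma_1^2}{4\gamma_2k^2}.
\]
This is negative for every $\gamma_1>\gamma^\sharp$. Theorem \ref{thm-crit} ii) and the monotonicity of $\gc$ in $T$ now give iii).

By Theorem \ref{thm-main}, it only remains to show in i) that $V$ is finite when $a=0$. Write $X=X^\circ+\bar x$ with $\bar x=\bE X$. As the coefficients are deterministic,
\[
\mathcal J(X)=J_0+\big(Q_0(X^\circ)+\ip{\ell}{X^\circ}\big)+\big(Q(\bar x)+\ip{\bE\ell}{\bar x}\big).
\]
The first bracket is bounded below because $Q_0$ is coercive. For the second, note that $\hat r$ has no zeros and that $i\omega\hat r(\omega)\to\alpha$ as $|\omega|\to\infty$. So \eqref{cm} with $\delta=0$ shows that $(1+\omega^2)\Phi(\omega)$ is bounded away from zero. By \eqref{planch} and Lemma \ref{lem-alg}, there is $c>0$ such that
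\[
Q(\bar x)\ge c\int_{\mathbb R}\frac{\omega^2}{(1+\omega^2)^2}\,|\hat{\bar x}(\omega)|^2\,d\omega .
\]
Extend $\bE\ell\in H^1(0,T)$ to a compactly supported $\psi\in H^1(\mathbb R)$ with integral zero. Then $\hat\psi(\omega)=O(\omega)$ near zero, and so $\int|\hat\psi|^2(1+\omega^2)^2\omega^{-2}\,d\omega<\infty$. By the Cauchy--Schwarz inequality, $|\ip{\bE\ell}{\bar x}|\le c'\,Q(\bar x)^{1/2}$ for some constant $c'$. Hence the second bracket is bounded below as well. \hfill$\Box$

\section{Examples}\label{sec-ex}

\textbf{Power-law excitation.} The kernel $\varphi(t)=\alpha(1+t/\tau)^{-1-\vartheta}$ with $\alpha,\tau,\vartheta>0$ is a gamma mixture of exponentials. It satisfies (CM) if $n=\alpha\tau/\vartheta<1$. For constant coefficients we then have $\gc=(\gamma_2\rho+\lambda)/\alpha$, however slowly the kernel decays and however close $n$ is to one.

\medskip
\noindent\textbf{Uncertain resilience.} Let $\gamma_2=1$, $\lambda=0$ and $\varphi(t)=e^{-\beta t}$ with $\beta>1$. The constant resiliences $\rho=1$ and $\rho=9$ have the critical strengths $1$ and $9$. Now let $\rho$ be static and equal to $1$ or $9$ with probability one half each. Then $\rh=9/5$, $\ra=5$ and $\gamma^\sharp=3(\beta-1)$.

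For $\beta=2$, Corollary \ref{cor-exact} ii) gives $\gc=9/5$ on every horizon. For $\beta=6/5$, Corollary \ref{cor-exact} iii) gives $\gc\to3/5$ as $T\to\infty$. In the latter case the feedback strength $\gamma_1=4/5$ is subcritical for both constant resiliences, and yet $V=-\infty$ on long horizons for their mixture. This is possible because the child orders respond to the expected volume, which couples the two scenarios.

\medskip
\noindent\textbf{Delayed excitation.} Condition (CM) cannot be replaced by (S) in Corollary \ref{cor-exact} i). Let $\rho,\lambda$ be constants and $\varphi(t)=nte^{-t}$ with $0<n<1$. Then $\alpha=0$, so $a>0$ for every $\gamma_1$. However, $\hat r(\omega)=n/((1+i\omega)^2-n)$ and
\[
\re\big[(\rho-i)\hat r(1)\big]=-\frac{n(\rho n+2)}{n^2+4}<0 .
\]
Thus $\Phi(1)<0$ for large $\gamma_1$, and then $V=-\infty$ on long horizons by Theorems \ref{thm-crit} ii) and \ref{thm-main} i).

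\section{Conclusion}\label{sec-con}

We determined the value of the liquidation problem of \cite{FHX} for every feedback strength other than the critical one, allowing for random resilience, random risk aversion and general kernels. Below the critical strength we also found the optimal strategy under (R). For constant coefficients and stable, completely monotone kernels, the sign of $a$ alone decides whether the value is finite.

Three questions are left open. We have not decided whether the infimum is attained at $\gamma_1=\gc$, and we have shown that it is finite there only in the setting of Corollary \ref{cor-exact} i). For general random coefficients, $\gc$ is characterized by \eqref{gc}, but our explicit bounds need not coincide. Finally, we have not treated random impact factors.

\end{document}
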